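# Computational Hardness and Exponential Time Scales in Stochastic Popularity Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the popularity model of Ravazzi, Frasca and Cocca, users engage at random with competing channels, guided by their neighbors, by global popularity, and by quality. Without quality, one channel eventually wins. We prove that predicting the winner is PSPACE-complete on weighted directed networks with user-dependent parameters. Hardness holds for two channels, strongly connected networks and inverse-polynomial parameters, even if one channel is promised to win with probability at least $1-2^{-n^{c_0}}$, where $n$ is the number of users and $c_0>0$ is a constant. We also determine the worst-case time scales for two channels. If the smallest popularity weight is a prescribed number between $e^{-n}$ and $1/n$, the worst expected time to monopoly is $e^{\Theta(n)}$. The worst mixing time has the same form when the smallest quality weight lies in that range and the qualities are fixed in $(0,1)$. All lower bounds come from one family of networks, built from an influencer and a delay line.

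## 1 Introduction

Online attention is shaped by imitation among users and by the exposure that platforms give to successful content. Ravazzi, Frasca and Cocca [1] combine these mechanisms with intrinsic quality in a Markov chain. Without quality, they prove absorption in a monopoly and decompose the winning probability into a network score and a platform correction. For two communities, they compute the correction from an aggregated chain. With quality, they prove ergodicity and a mixing bound exponential in the number of users.

One might expect much stronger statements, because imitation in this model is linear and the popularity term favors no channel. In the neutral voter model, winning probabilities are obtained from $n$ linear equations (see [2]). Linear Bernoulli networks with a fixed amount of noise mix in logarithmic time [3].

Known negative results use other mechanisms. Fixation is PSPACE-complete for evolutionary games on graphs, where fitness depends on the neighborhood [4]. Convergence is PSPACE-complete for deterministic synchronous majority dynamics, where every vertex is a gate [5]. The Moran process with selection can take exponential time on directed graphs [6]. In [1], by contrast, the only nonlinearity is a single global ratio.

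This leaves two questions. First, can winning probabilities be computed, or roughly estimated, on general networks? Second, is the exponential dependence on the number of users necessary? We show that the answer to the first is negative unless $\mathrm P=\mathrm{PSPACE}$. The answer to the second is positive when the smallest popularity and quality weights are at most $1/n$.

The construction draws on several known ideas:

- Demographic noise can create selection and alternative stable states [7, 8].
- One nonlinear element with delayed feedback can imitate many elements [9].
- Sidon sets embed arbitrary graphs in Cayley graphs [10].
- Monotone dynamics can encode a variable by two rails, and a balanced group can spread the result of a computation [5].

The gates that we obtain are monotone and switch at uncontrolled times, so the synchronous simulation of [5] does not apply. We instead evaluate a quantified formula through a hierarchy of rare events.

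Section 2 recalls the model and Section 3 introduces the networks. Section 4 treats winning probabilities and Section 5 treats time scales. Section 6 concludes, and the proofs are in the Appendix.

## 2 Popularity dynamics with two channels

Let $\mathcal V$ be a set of $n$ users and $P$ a row-stochastic influence matrix. The variable $Y_v^{(i)}(t)\in\{0,1\}$ records whether user $v$ engages with channel $i\in\{1,2\}$ at time $t$. Put
$$K_i(t)=\sum_vY_v^{(i)}(t),\qquad \Pi^{(i)}(t)=\frac{K_i(t)}{K_1(t)+K_2(t)},$$
with $\Pi^{(i)}=1/2$ if the denominator vanishes. Given the past, the variables $Y_v^{(i)}(t+1)$ are independent Bernoulli variables with means
$$X_v^{(i)}(t+1)=\alpha_v\sum_wP_{vw}Y_w^{(i)}(t)+\beta_v\Pi^{(i)}(t)+\gamma_vq^{(i)}.\tag{1}$$
The weights $\alpha_v,\beta_v,\gamma_v$ are nonnegative and sum to one. We write $\beta_{\min},\gamma_{\min}$ for their minima over users.

In the monopoly state $z^{\star,i}$, everyone engages with channel $i$ only. If all $\gamma_v=0$, these two states are absorbing. We then write $\tau_{\mathcal Z^\star}$ for the absorption time and $h_i(z;P)$ for the probability of ending in $z^{\star,i}$ from state $z$. If all $\gamma_v>0$ and $q^{(1)},q^{(2)}\in(0,1)$, we write $\tau_{\rm mix}$ for the mixing time at total variation distance $1/4$.

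### 2.1 The vote representation

Give each user two *votes* for channel 1,
$$Z_v^1=Y_v^{(1)},\qquad Z_v^2=1-Y_v^{(2)}.$$
The popularity $\Pi^{(1)}$ is nondecreasing in every vote.

To generate $Z_v^c(t+1)$, choose imitation, popularity or quality with probabilities $\alpha_v,\beta_v,\gamma_v$, and draw a uniform variable on $[0,1]$. The vote is 1 if the uniform is at most the parameter of the chosen mechanism. That parameter is $\sum_wP_{vw}Z_w^c(t)$ for imitation and $\Pi^{(1)}(t)$ for popularity. For quality it is $q^{(1)}$ if $c=1$ and $1-q^{(2)}$ if $c=2$. All these choices are independent.

## 3 Delay networks

We begin with an idealized calculation that explains the construction.

**Example 1.** An influencer engages with the two channels independently, with probabilities $x$ and $1-x$, and a very large group of fans copies her. In a much smaller crowd, channel 1 has a share $y$ of the engagement. If she engages with neither channel, the crowd alone determines popularity. As the number of fans tends to infinity,
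$$\mathbb E\,\Pi^{(1)}\to x^2+\tfrac12x(1-x)+x(1-x)y=x+x(1-x)\left(y-\tfrac12\right).$$
Feeding this value back to the influencer drives $x$ toward the crowd's majority.

A delay line lets one influencer perform many such computations in turn. Fix integers $T\ge3$, $\Lambda\ge16T$ and $R,F\ge1$, and nonnegative integers $a_0,\dots,a_{T-1},a_*$ with sum $a\ge1$. Set
$$L=RT,\quad Q=\Lambda R,\quad f=\frac FQ,\quad \delta=\frac1{100a},\quad \epsilon=\frac{\delta^2}{64f},\quad D=\Big\lceil\frac{2L}\epsilon\Big\rceil .$$
We require
$$f\ge 32a^2/\delta,\qquad R\ge1/\epsilon,\qquad 0<\zeta\le\epsilon/(4L),\tag{2}$$
where $\zeta$ is a noise level. We say that $v$ *follows* $w$ if $P_{vw}=1$.

**Definition 1 (Delay network).** The users form five groups.

1. The *line* is $\ell_1,\dots,\ell_{L+T}$, and $\ell_{j+1}$ follows $\ell_j$. The *reader* $\ell_1$ gives weight $1/n$ to every user.
2. The *influencer* $\iota$ gives weight $1/R$ to each $\ell_{kT-2}$, $1\le k\le R$.
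3. There are $F$ *fans*, who follow $\iota$.
4. The *ring* is $\rho_0,\dots,\rho_{T-1}$, and $\rho_{j+1}$ follows $\rho_j$. User $\rho_0$ gives weight $1-\zeta^2$ to $\rho_{T-1}$ and $\zeta^2$ to the reader.
5. In the *crowd*, $\Lambda a_r$ users follow $\ell_{kT+r-1}$ for each $0\le r<T$ and $1\le k\le R$, and $a_*Q$ users follow $\rho_0$.

The reader has $\beta_v\ge1-\zeta$, and every other user has $\alpha_v\ge1-\zeta$.

The network is strongly connected. The first, second and fourth groups together have at most $Q/4$ users, and the crowd has $aQ$. In particular, $n\le 1.5F$.

Initialize the line with a $T$-periodic pattern $\psi:\mathbb Z\to\{0,1\}$, by $Z^c_{\ell_j}(0)=\psi(-j)$. Define the reader's samples by $S^c(t)=Z^c_{\ell_1}(t+1)$ for $t\ge0$ and $S^c(t)=\psi(t)$ for $t<0$. Let
$$A^c(t)=\frac1R\sum_{k=1}^RS^c(t-kT),\qquad \xi(t)=A^1(t)+A^2(t)-1 .$$

A *cell* is a residue $i$ modulo $T$. Its value at time $t$ is $\xi(s)$, where $s\le t$ is the last time congruent to $i$. The cell is *high* if both $A^c(s)\ge1-\delta$, and *low* if both $A^c(s)\le\delta$. For $t\ge2$, the *input* is
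$$u(t)=\sum_{r=0}^{T-1}a_r\,\xi(t-r)+a_*\omega(t),\qquad \omega(t)=Z^1_{\rho_0}(t-1)+Z^2_{\rho_0}(t-1)-1 .\tag{3}$$
For $t<2$, put $u(t)=2\psi(t)-1$.

**Proposition 1 (Switching rule).** *Consider a delay network satisfying (2), initialized as above, and a horizon $H\ge2$. There is an event $\mathcal E$ with*
$$\mathbb P(\mathcal E^c)\le O(HT/\epsilon)\,e^{-\epsilon^2R/2}$$
*on which the following holds for every cell $i$ and every $t\le H$. If $u(s)\ge1$ for all $s\equiv i$ in $[t-D,t)$, then $i$ is high at time $t$. If $u(s)\le-1$ for all these $s$, then $i$ is low at time $t$.*

## 4 Winning probabilities without quality influence

Theorem 2 of [1] expresses $h_i$ as a Perron-weighted score of the initial state plus an expectation over the transient. Our main result shows that no efficient evaluation is possible in general, under the standard complexity assumption.

**Theorem 1 (Hardness of predicting the winner).** *Consider two channels, a strongly connected network, and rational parameters with $\alpha_v,\beta_v>0$ and $\gamma_v=0$.*

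*(i) Deciding whether $h_1(z;P)>1/2$ is PSPACE-complete.*

*(ii) There are constants $c_0,C>0$ such that it is PSPACE-hard to distinguish*
$$h_1(z;P)\ge1-2^{-n^{c_0}}\qquad\text{from}\qquad h_1(z;P)\le2^{-n^{c_0}} .$$
*This holds on delay networks in which every parameter has denominator at most $n^C$ and all users but one have the same $\beta_v$.*

Fix any $\varepsilon>0$. Unless $\mathrm P=\mathrm{PSPACE}$, no score computable in polynomial time is within $1/2-\varepsilon$ of $h_1$ on all these networks. The constant estimate $1/2$ thus has the best worst-case guarantee. The same conclusion holds for randomized algorithms unless $\mathrm{BPP}=\mathrm{PSPACE}$.

In the reduction, rare configurations of the ring start trials of each value of each Boolean variable. A trial lasts long enough for all inner quantifiers to be evaluated, and a register remembers a successful trial. If the formula is true, the top register tips the whole network toward channel 1. Otherwise, a timer eventually tips it toward channel 2.

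## 5 Time to monopoly and mixing time

For two channels, Proposition 2 of [1] gives $\tau_{\rm mix}=O(\gamma_{\min}^{-2n})$. Without quality, the one-step estimate in the proof of Theorem 5 of [1] gives $\mathbb E\tau_{\mathcal Z^\star}\le(2/\beta_{\min})^{2n}$.

**Theorem 2 (Exponential lower bounds).** *There is $c_1>0$ with the following property. Let $\sigma>0$, and suppose that $n_\sigma:=\min(n,1/\sigma)\ge1/c_1$. Then there are strongly connected networks with $n$ users, two channels and all $\alpha_v>0$, of each of the following kinds.*

*(i) All $\gamma_v=0$, $\beta_{\min}=\sigma$, and from some initial state*
$$\mathbb P\big(\tau_{\mathcal Z^\star}\le e^{c_1n_\sigma}\big)\le e^{-c_1n_\sigma}.$$

*(ii) All $\gamma_v=\sigma$, $\beta_{\min}=\sigma$, and $\tau_{\rm mix}\ge e^{c_1n_\sigma}$ for all qualities in $(0,1)$.*

In particular, the mixing time has no bound polynomial in $n$ and $1/\gamma_{\min}$. On the other hand, the base of the exponential need not depend on the small weights.

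**Theorem 3 (Upper bounds).** *For two channels and any influence matrix, the following hold.*

*(i) If all $\gamma_v=0$ and $\beta_{\min}>0$, then $\mathbb E_z\tau_{\mathcal Z^\star}\le C^n\beta_{\min}^{-3}$ for every $z$, with $C$ absolute.*

*(ii) If $\gamma_{\min}>0$ and $q^{(1)},q^{(2)}\in(0,1)$, then $\tau_{\rm mix}\le C^n\gamma_{\min}^{-3}$, with $C$ depending only on the qualities.*

Combining the two theorems gives the order of the exponent.

**Corollary 1 (Worst-case time scales).** *Consider two channels, large $n$ and $e^{-n}\le\sigma\le1/n$. The supremum of $\mathbb E_z\tau_{\mathcal Z^\star}$ over systems without quality and with $\beta_{\min}=\sigma$ is $e^{\Theta(n)}$. For fixed qualities in $(0,1)$, so is the supremum of $\tau_{\rm mix}$ over systems with $\gamma_{\min}=\sigma$.*

## 6 Concluding remarks

One global popularity ratio, combined with independent engagement decisions, lets a linear imitation network solve PSPACE-complete problems. Efficient formulas for the winner and polynomial time bounds therefore require assumptions beyond those of the general theorems in [1].

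Our examples are large, directed and engineered, and most of their users give little weight to popularity. We do not determine the complexity of prediction for undirected networks, for a common value of $\beta_v$, or for $\beta_{\min}$ bounded away from zero.

## References

[1] C. Ravazzi, P. Frasca, G. Cocca, "Ergodic and metastable behavior of stochastic popularity dynamics in social networks," arXiv:2610.20021, 2026.

[2] L. Durocher, P. Karras, A. Pavlogiannis, J. Tkadlec, "Invasion dynamics in the biased voter process," arXiv:2201.08207, 2022.

[3] D. Katselis, C. L. Beck, R. Srikant, "Mixing times and structural inference for Bernoulli autoregressive processes," arXiv:1612.06061, 2016.

[4] R. Ibsen-Jensen, K. Chatterjee, M. A. Nowak, "Computational complexity of ecological and evolutionary spatial dynamics," *PNAS* 112, 2015.

[5] D. Chistikov, G. Lisowski, M. Paterson, P. Turrini, "Convergence of opinion diffusion is PSPACE-complete," *AAAI*, 2020; arXiv:1912.09864.

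[6] J. Díaz, L. A. Goldberg, D. Richerby, M. Serna, "Absorption time of the Moran process," arXiv:1311.7631, 2013.

[7] G. W. A. Constable, T. Rogers, A. J. McKane, C. E. Tarnita, "Demographic noise can reverse the direction of deterministic selection," *PNAS* 113, 2016.

[8] N. DeMalach, N. Shnerb, T. Fukami, "Alternative states in plant communities driven by a life-history tradeoff and demographic stochasticity," arXiv:1812.03971, 2018.

[9] L. Appeltant et al., "Information processing using a single dynamical node as complex system," *Nature Communications* 2, 2011.

[10] L. Babai, V. T. Sós, "Sidon sets in groups and induced subgraphs of Cayley graphs," *European J. Combin.* 6, 1985.

[11] L. J. Stockmeyer, A. R. Meyer, "Word problems requiring exponential time," *STOC*, 1973.

[12] A. Borodin, S. Cook, N. Pippenger, "Parallel computation for well-endowed rings and space-bounded probabilistic machines," *Information and Control* 58, 1983.

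[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.* 56, 1960.

## Appendix

Time intervals are intervals of integers.

## A Proof of Proposition 1

A vote *deviates* if it does not use its user's main mechanism, which is popularity for the reader and imitation for everyone else. Each deviation has probability at most $\zeta$. Without deviations along the line, $Z^c_{\ell_j}(t)=S^c(t-j)$.

(*Comparison variables*) Define an increasing function on $\{0,1\}^2$ by
$$\pi(1,1)=1-\frac{2a}f,\quad \pi(1,0)=\frac12,\quad \pi(0,1)=\frac12+\frac1{16a},\quad \pi(0,0)=\frac1{8f}.$$
Let $0\le x\le1-\delta$ and $t\ge2$. Let $J_x^c(t)$ indicate that the influencer's vote $c$ at time $t-1$ does not deviate and has uniform at most $x/\alpha_\iota$. These indicators are independent with mean $x$, so by (2),
$$\mathbb E\,\pi(J_x^1,J_x^2)=x+\frac{x(1-x)}{16a}-\frac{2ax^2}f+\frac{(1-x)^2}{8f}\ge x+8\epsilon .$$

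Let $\underline S_x^c(t)$ indicate that the reader's vote $c$ at time $t+1$ does not deviate and has uniform at most $\pi(J_x^1(t),J_x^2(t))$. For $t<2$, set $\underline S_x^c(t)=1$. For fixed $x$ and $c$, these variables are independent over $t$ and have mean at least $x+7\epsilon$.

(*The event*) Let $\mathcal E$ require the following at every time $t\le H$ and for both $c$.

- **(E1)** Among any $R$ line positions in arithmetic progression with step $T$, at most $\epsilon R$ carry a vote $c$ that has deviated while traveling along the line.
- **(E2)** At most $Q/16$ votes deviate at time $t$.
- **(E3)** For all $x\in\epsilon\mathbb Z\cap[0,1-\delta]$, we have $R^{-1}\sum_{k=1}^R\underline S_x^c(t-kT)\ge x+6\epsilon$. The corresponding condition also holds with the channels exchanged and each uniform $U$ replaced by $1-U$.

In (E1) there are at most $2T$ progressions. The positions are affected independently, each with probability at most $2L\zeta\le\epsilon/2$. In (E2) the expected number is at most $2n\zeta\le Q/96$, so the Chernoff bound gives failure probability at most $2^{-Q/16}\le2^{-R}$. Hoeffding's inequality for (E1) and (E3) now gives the stated bound on $\mathbb P(\mathcal E^c)$.

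(*One sample*) Work on $\mathcal E$ and let $2\le t\le H$. Put $I_i=Y_\iota^{(i)}(t-1)$ and write $K_i(t)=FI_i+Qk_i$. Then $-1/16\le k_i\le2a$. Accounting for the line errors, the deviations at time $t$, and the users outside the fans and the crowd, we get
$$|k_1-k_2-u(t)|\le2\epsilon a+\tfrac1{16}+\tfrac14\le\tfrac12 .$$
If $u(t)\ge1$, then $k_1-k_2\ge1/2$ and $k_1\ge1/4$. The four cases are:

| $(I_1,I_2)$ | Influencer's votes | Bound on $\Pi^{(1)}(t)$ |
|---|---|---|
| $(1,0)$ | $(1,1)$ | $1-k_2/(f+k_1+k_2)\ge1-2a/f$ |
| $(1,1)$ | $(1,0)$ | at least $1/2$ |
| $(0,0)$ | $(0,1)$ | $\frac12+\frac{k_1-k_2}{2(k_1+k_2)}\ge\frac12+\frac1{16a}$ |
| $(0,1)$ | $(0,0)$ | $k_1/(f+k_1+k_2)\ge1/(8f)$ |

Thus
$$u(t)\ge1\ \Longrightarrow\ \Pi^{(1)}(t)\ge\pi\big(Z^1_\iota(t-1),Z^2_\iota(t-1)\big).\tag{4}$$

By (E1), the imitation parameter of $Z^c_\iota(t-1)$ is within $\epsilon$ of $A^c(t)$. Suppose that $u(t)\ge1$ and both $A^c(t)\ge j\epsilon$, where $j\epsilon\le1-\delta$. Put $x=\max(j-2,0)\epsilon$. Since $\zeta\le\epsilon$, we have $Z^c_\iota(t-1)\ge J_x^c(t)$, and hence
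$$S^c(t)\ge\underline S_x^c(t).\tag{5}$$
Inequality (5) also holds if $t<0$ and $u(t)\ge1$, because then $S^c(t)=1$.

(*Iteration*) Suppose that $u(s)\ge1$ for all $s\equiv i$ in $[t-D,t)$. We claim that both $A^c(s)\ge j\epsilon$ for all $s\equiv i$ in $[t-D+jL,t]$ and all $j\le\lceil(1-\delta)/\epsilon\rceil$.

This is trivial for $j=0$. To pass from $j$ to $j+1$, apply (5) to the $R$ samples in $A^c(s)$. At most one of them is taken at time 0 or 1, so (E3) gives
$$A^c(s)\ge x+6\epsilon-1/R\ge(j+1)\epsilon .$$
Since $D\ge L/\epsilon+T$, cell $i$ is high at time $t$. Exchanging the channels gives the other assertion. ∎

## B Proof of Theorem 1

(*Membership in PSPACE*) Absorption is almost sure [1, Theorem 1], so $h_1$ solves a nonsingular linear system of order less than $4^n$. The transition probabilities are computable in polynomial time. They have a common denominator with polynomially many bits, since the denominator of each popularity divides $(2n)!$. Integer determinants are computable in space polylogarithmic in the size of the matrix and its entries [12]. Cramer's rule therefore decides whether $h_1>1/2$ in polynomial space.

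It remains to prove (ii). We reduce from the PSPACE-complete problem [11] of evaluating
$$\Phi=\mathsf Q_dx_d\cdots\mathsf Q_1x_1\,\varphi ,$$
where $d\ge1$ and $\varphi$ is a nonempty conjunction of nonempty clauses. Let $\Phi_k(x_{k+1},\dots,x_d)$ be the formula with only the innermost $k$ quantifiers applied.

Let $\kappa$ be the length of $\Phi$, padded to exceed a sufficiently large absolute constant. Put
$$B=4^\kappa,\qquad e_k=1+k(7d+9),\qquad \Delta_k=B^{e_k},\qquad H=2B^{e_d+2}.$$
We use throughout that any fixed polynomial in $\kappa$ is $o(\sqrt B)$, and that $\log H=O(\kappa^3)$.

### B.1 The circuit

The circuit consists of AND and OR gates and contains cycles. An *input gate* takes the AND or the OR of the two votes of its own *token*. Tokens will travel around the ring. We use three components.

- A *spark of order $e$* is the AND of $\kappa e$ input gates of type AND. Its token votes are initially 0.
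- A *keeper of order $e$* is the OR of $\kappa e$ input gates of type OR. Its token votes are initially 1.
- $\mathrm{Latch}_e(x)$ has gates $g=x\vee g'$ and $g'=g\wedge\text{keeper}$, with a keeper of order $e$. Its output is $g$.

Every spark and keeper is a fresh copy. For $1\le k\le d$ and $b\in\{0,1\}$, level $k$ has a *rail* and a *register*,
$$y_k^b=\mathrm{Latch}_{e_{k-1}+1}(\text{spark of order }e_k-4),\qquad r_k^b=\mathrm{Latch}_{e_k-2}(y_k^b\wedge o_{k-1}).$$
The gate $o_0$ computes $\varphi$ in two layers, with $y_k^b$ in place of the literal "$x_k=b$". We set $o_k=r_k^0\vee r_k^1$ if $\mathsf Q_k=\exists$, and $o_k=r_k^0\wedge r_k^1$ if $\mathsf Q_k=\forall$. Finally, the *timer* is a latch of order $e_d+1$ with the input $x$ omitted.

Initially, the keepers, their input gates and both gates of the timer have value 1. All other gates have value 0. Each gate's initial value then agrees with its inputs. The number $N$ of gates is polynomial in $\kappa$.

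### B.2 The network

Let $\theta=8N+20$. We form a weighted digraph without loops. Its *nodes* are the gates, two sets $\mathcal C^\pm$ of $2\theta$ *constants* each, and two sets $\mathcal A^\pm$ of $160\theta^2$ *amplifiers* each. The incoming edges are as follows.

| Node | Edges of weight 8 from | Edges of weight 1 from |
|---|---|---|
| non-input gate needing $j$ true inputs | its inputs | $\theta+4-8j$ nodes of $\mathcal C^+$ |
| AND input gate | none | $\theta-1$ nodes of $\mathcal C^+$ |
| OR input gate | none | $\theta+1$ nodes of $\mathcal C^+$ |
| node of $\mathcal C^\pm$ | none | all other nodes of the same set |
| node of $\mathcal A^+$ | $o_d$ | $\theta-4$ nodes of $\mathcal C^+$ |
| node of $\mathcal A^-$ | the timer | $\theta+4$ nodes of $\mathcal C^-$ |

Here $j=1$ for OR, and $j$ is the number of inputs for AND. Every node has total incoming weight at most $2\theta$. Write $w_{ji}$ for the weight of the edge $j\to i$.

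Number the nodes $1,\dots,\mu$. Put $b_0=3\mu^3+1$, $p_i=i+b_0i^2+b_0^2i^3$ and $M=2b_0^3+1$. A sum $p_i+p_j+p_k$ modulo $M$ determines the first three power sums of $i,j,k$, and therefore the multiset $\{i,j,k\}$. Sums of two terms determine their indices as well.

Call the residues modulo $M$ *sites*, and identify node $i$ with site $p_i$. All other sites are *idle*. Take $T=2M$, so that each site has one even cell and one odd cell. Let $\bar\xi_t(p)$ be the average value of these two cells at time $t$. Let $\eta(t)$ be the average value of all cells with the parity of $t$.

With $\Gamma=80\theta M$, choose the coefficients in (3) so that
$$\frac{u(t)}\Gamma=\sum_{j\to i}w_{ji}\,\bar\xi_t(t-p_i+p_j)+\theta\,\eta(t)+\frac1{40\theta}\sum_p\bar\xi_t(p)+2\omega(t).\tag{6}$$
These coefficients are nonnegative integers, independent of $t$, with $a\ge M$ and $a_*\le a/10$.

The first sum in (6) has two properties.

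- **(S1)** If the site of $t$ is node $k$, the terms of the edges into $k$ read their source nodes. All other terms read idle sites.
- **(S2)** If the site of $t$ is idle, at most two terms read nodes.

For (S1), the relation $p_k-p_i+p_j\equiv p_l$ with $i\ne j$ forces $i=k$. For (S2), suppose that
$$t\equiv p_l+p_i-p_j\equiv p_{l'}+p_{i'}-p_{j'} .$$
Then $j\ne i$, and $j\neq l$ because the site is idle. Since $\{l,i,j'\}=\{l',i',j\}$ as multisets, we get $j=j'$ and $\{l,i\}=\{l',i'\}$.

Complete the delay network by taking
$$\Lambda=16T,\qquad f=32a^2/\delta,\qquad R=\lceil\kappa^4/\epsilon^2\rceil,\qquad \zeta=1/(DM).$$
Set $\gamma_v=0$ for all users, $\beta_v=1-\zeta$ for the reader, and $\beta_v=\zeta$ otherwise. Conditions (2) hold, all sizes and denominators are polynomial in $\kappa$, and $\mathbb P(\mathcal E^c)\le2^{-\kappa}$.

Token $i\in\mathbb Z_T$ at time $t$ is the pair of votes held by $\rho_{t-i}$ at time $t-1$, with indices modulo $T$. Thus $\omega(t)$ reads token $t\bmod T$. An input gate uses the token indexed by its odd cell.

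The pattern $\psi$ equals 1 exactly on the even cells outside $\mathcal C^-$, the odd cells of $\mathcal C^+$, and the odd cells of gates with initial value 1. Tokens are initialized as in B.1, and all unspecified votes are 0. This defines the instance in polynomial time.

### B.3 Sparks and keepers

We now attach labels *on* and *off* to token votes and gates. A vote or gate may have neither label. The labels depend only on the underlying random choices, and B.5 relates them to the actual chain.

A time $s\ge2$ is *clean* if its site is idle and both votes of the influencer at time $s-1$ are nondeviating, with uniforms in $[2\delta,1-2\delta]$. The condition on the influencer fails with probability at most $9\delta$.

By Hoeffding's inequality, with probability at least $1-2^{-\kappa}$ this condition fails at most $10\delta L$ times in every $L$ consecutive times of $[2,H]$. Throughout B.3 and B.4, we condition on a realization of the influencer's choices with this property. Each such block then contains at least $(1/2-O(\mu/M))L$ clean times of each parity.

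Realize imitation by $\rho_0$ through an explicit choice of neighbor. A token vote is *modified* when it uses popularity, or when $\rho_0$ copies it from the reader. At time $t$, consider its last modification up to time $t-1$.

- The vote is *on* if that modification sampled $\Pi^{(1)}(s)$ at an even clean time $s$, with uniform at most $1-\delta$.
- It is *off* if that modification sampled $\Pi^{(1)}(s)$ at an odd clean time $s$, with uniform greater than $\delta$.
- If there has been no modification, it is on or off according to its initial value.

For $t<2$, gates are on or off according to their initial values. For $t\ge2$, a gate is on if, at every time in $[t-D,t)$, the inputs labeled on force its Boolean function to equal 1. It is off if, at each of these times, the inputs labeled off force the value 0.

Under our conditioning, different token votes have independent label processes. Hence so do different sparks and keepers.

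**Lemma 1.** *The following statements hold for the sparks of the circuit, and for its keepers with on and off exchanged.*

*(a) At each time $t\le H$, a spark of order $e$ fails to be off with probability at most $3B^{-e}$.*

*(b) With probability at least $1-e^{-\sqrt B}$, every spark of order $e$ is on for $3D$ consecutive steps within every interval of length $B^{e+1}$ in $[2,H]$.*

*Proof.* Let $V=L\lceil M/(\zeta L)\rceil$ and $V+2\le t\le H$. Fix a vote and a label. Consider the event that the vote's last modification up to time $t+6D$ samples a time in $[t-V,t)$ and gives it that label. Its probability is at least
$$\sum_{j=1}^{V/L}\Big(\frac12-O\big(\tfrac\mu M\big)\Big)L\zeta(1-\delta)(1-\zeta-\zeta^2)^{jL+6D}\ \ge\ \frac12-O\big(\tfrac\mu M\big).\tag{7}$$
We used $\zeta D=1/M$, $L\le D$, $\zeta V\ge M$ and $\delta\le1/M$. On this event the vote keeps its label throughout $(t,t+6D]$.

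For the vote's initial label, the same lower bound on keeping the label holds when $t<V+2$. Indeed, the missing contributions from times before 2 total at most $(1-\zeta-\zeta^2)^{t+6D-2}$. The event of no modification compensates for them up to $O(\zeta)$.

A spark has $2\kappa e\le2\mu$ independent votes, and $\mu^2/M=o(1)$. It is off at time $t$ if one of its votes is off throughout $[t-2D,t]$. Therefore it fails to be off with probability at most
$$\big(\tfrac12+O(\mu/M)\big)^{2\kappa e}\le3B^{-e}.$$

By (7), all its votes satisfy the stated event with the label on with probability at least $B^{-e}/2$. The spark is then on for $3D$ consecutive steps. These events are independent in disjoint blocks of length $V+7D$. An interval of length $B^{e+1}$ thus contains no success with probability at most $\exp(-B/\mathrm{poly}(\kappa))$. A union bound over intervals and components proves (b). The proof for keepers is identical. ∎

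Let $\mathcal G$ be the event in (b) for all keepers. Latches have two properties.

- **(L1)** If $x$ is on throughout $[s,s+3D)$ and the keeper is on throughout $[s,t]$, then $g$ is on throughout $[s+D,t]$.
- **(L2)** On $\mathcal G$, a latch of order $e$ is off at time $t\le H$ if $x$ is off throughout $[t-B^{e+1},t]$, provided that the latch is initially off or $t-B^{e+1}\ge2$.

For (L1), both $g$ and $g'$ are on during $[s+2D,s+3D)$, and they then sustain each other. For (L2), an interval of length $3D$ on which the keeper is off turns $g'$ off and then $g$. Both stay off while $x$ is off. If $t-B^{e+1}<2$, they have been off from the start.

### B.4 Evaluation of the formula

**Lemma 2.** *If $\Phi$ is true, then with probability $1-O(2^{-\kappa})$ the timer is on throughout $[0,3\Delta_d]$ and $o_d$ is on throughout $[2\Delta_d,2\Delta_d+B]$.*

*Proof.* By Lemma 1(a), the timer's keeper is on throughout $[0,3\Delta_d]$ with probability $1-O(1/B)$. This gives the first assertion.

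For $[t-\Delta_k,t+B]\subset[2,H]$, we construct an event $\mathcal L_k(t)$, determined by the sparks and keepers of levels at most $k$, with the following property.

> On $\mathcal L_k(t)$, for every assignment making $\Phi_k$ true: if the rails $y_j^{x_j}$, $j>k$, are on throughout $[t-\Delta_k,t+B]$, then $o_k$ is on throughout $[t,t+B]$.

For $k=0$, the sure event works because $\Delta_0\ge2D$. For $k\ge1$, require the following for each $b\in\{0,1\}$.

1. The spark of $y_k^b$ is on throughout some $[s,s+3D)\subset[t-2B^{e_k-3},t-B^{e_k-3}]$. Take the first such $s$.
2. The keeper of $y_k^b$ is on throughout $[s,s+4\Delta_{k-1}]$.
3. The keeper of $r_k^b$ is on throughout $[s,t+B]$.
4. The event $\mathcal L_{k-1}(t')$ holds, where $t'=s+2\Delta_{k-1}$.

Suppose that setting $x_k=b$ makes $\Phi_{k-1}$ true. By (L1), the rail $y_k^b$ is on throughout $[t'-\Delta_{k-1},t'+B]$. By induction, $o_{k-1}$ is on throughout $[t',t'+B]$. A second use of (L1) shows that $r_k^b$ is on throughout $[t'+2D,t+B]$, which contains $[t-D,t+B]$. This applies to at least one $b$ if $\mathsf Q_k=\exists$, and to both if $\mathsf Q_k=\forall$. The property follows.

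Let $\varepsilon_k$ be the largest failure probability of $\mathcal L_k(t)$. The time $s$ depends only on its spark, so it is independent of the keepers and of the lower levels. Lemma 1 gives
$$\varepsilon_k\le2\big(e^{-\sqrt B}+15/B+9/B+\varepsilon_{k-1}\big).$$
Hence $\varepsilon_d=O(2^d/B)=O(2^{-\kappa})$. Take $t=2\Delta_d$. ∎

**Lemma 3.** *If $\Phi$ is false, then with probability $1-O(B^{-2})$ the gate $o_d$ is off throughout $[0,H]$ and the timer is off throughout $[H-B,H]$.*

*Proof.* The timer assertion follows from (L2). We construct events $\mathcal U_k(t)$, determined by the sparks of levels at most $k$, with the following property.

> On $\mathcal U_k(t)\cap\mathcal G$, for every $s\in[t,t+\Delta_k]$ with $s\le H$ and every assignment making $\Phi_k$ false: if the opposite rails $y_j^{1-x_j}$, $j>k$, are off throughout $[s-\Delta_k,s]$, then $o_k$ is off at time $s$.

The sure event works for $k=0$. For $k\ge1$, let $E^b$ be the set of times in $[t-\Delta_k,t+\Delta_k]$, not exceeding $H$, at which the spark of $y_k^b$ is not off. Lemma 1(a) gives $\mathbb E|E^b|\le9B^4$. Require the following.

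1. Every point of $E^0$ is at distance more than $B^3\Delta_{k-1}$ from every point of $E^1$.
2. The event $\mathcal U_{k-1}(s''+j\Delta_{k-1})$ holds for all $s''\in E^0\cup E^1$ and $0\le j<B^2$.

Fix $s$ and an assignment as in the property. Suppose that setting $x_k=b$ makes $\Phi_{k-1}$ false. We claim that at each $s'\in[s-B^{e_k-1}-D,s]$, at least one of $y_k^b$ and $o_{k-1}$ is off.

If $y_k^b$ is not off at $s'$, then (L2) gives a time $s''\in E^b\cap[s'-B^2\Delta_{k-1},s']$. By requirement 1, the other spark is off throughout $[s'-2B^2\Delta_{k-1},s']$. By (L2), the rail $y_k^{1-b}$ is then off throughout $[s'-\Delta_{k-1},s']$. Requirement 2 and the induction hypothesis show that $o_{k-1}$ is off at $s'$, proving the claim.

The input of $r_k^b$ is therefore off throughout $[s-B^{e_k-1}-D,s]$, once the same argument is applied to the preceding $D$ times as well. This extension is valid because all times used remain in $[s-\Delta_k,s]$. By (L2), $r_k^b$ is off throughout $[s-D,s]$. This applies to both values of $b$ if $\mathsf Q_k=\exists$, and to at least one if $\mathsf Q_k=\forall$. Hence $o_k$ is off at $s$.

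Let $\varepsilon_k'$ be the largest failure probability of $\mathcal U_k(t)$. The two sparks are independent of each other and of the lower levels. Consequently,
$$\varepsilon_k'\le9B^4\cdot3B^3\Delta_{k-1}\cdot3B^{4-e_k}+18B^6\varepsilon'_{k-1}\le B^{3-7d}+B^7\varepsilon'_{k-1}.$$
Thus $\varepsilon'_d\le2B^{-4}$. Cover $[0,H]$ by $2B^2$ intervals of length $\Delta_d$. ∎

In this recursion, inner errors count only during a trial. Their multiplier $B^7$ therefore does not depend on how rare the trials are.

### B.5 From labels to cells

**Lemma 4.** *On $\mathcal E$, the following hold for $B+2\le t\le H$.*

*(i) If the timer is on throughout $[0,t]$ and $o_d$ is on throughout $[t-B,t]$, then all cells are high throughout $[t-B/2,t]$.*

*(ii) If $o_d$ is off throughout $[0,t]$ and the timer is off throughout $[t-B,t]$, then all cells are low throughout $[t-B/2,t]$.*

*Proof of (i).* We prove three assertions by induction on time, up to $t$.

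- The even cells outside $\mathcal C^-$ and the odd cells of $\mathcal C^+$ are high.
- Every token vote labeled on equals 1.
- Every gate labeled on has a high odd cell.

They hold before time 2. Whenever they hold, we bound (6) from below by replacing the values of high cells by $1$ and all others by $-1$. The cost of this replacement is at most $2\delta a\le1/50$. Afterwards, sites outside $\mathcal C^-$ have nonnegative values. Nodes of $\mathcal C^+$ and gates labeled on have value 1.

The third term of (6) is at least $-1/20$. The second is at least $\theta-2\theta\mu/M$ for even cells and at least $-\theta$ for odd cells. By (S1) and (S2),
$$u/\Gamma\ge W\pm\theta+2\omega-\tfrac12,\tag{8}$$
with the plus sign for even cells. Here $W$ is the weighted sum of the replaced values over incoming edges at a node, and $W=-16$ at an idle site. The right side of (8) is at least $1/2$ in each of the following cases.

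| Cell | Reason |
|---|---|
| even, outside $\mathcal C^-\cup\mathcal A^-$ | $W\ge-16$ |
| even, in $\mathcal A^-$ | $W\ge8-(\theta+4)$, as the timer is on |
| odd, in $\mathcal C^+$ | $W=2\theta-1$ |
| odd, of a non-input gate forced to 1 by its labels | $W\ge\theta+4$ |
| odd, of an AND input gate forced to 1 | $W=\theta-1$ and $\omega=1$ |
| odd, of an OR input gate forced to 1 | $W=\theta+1$ and $\omega\ge0$ |

So $u\ge1$ in all these cases. This is also true before time 2, by the choice of $\psi$ and the consistency of the initial gate values. Proposition 1 now gives the first and third assertions at the next time.

For the second assertion, consider an earlier even clean time $s$. Its cell is high, so by (E1) both votes of the influencer at time $s-1$ equal 1. By (4), $\Pi^{(1)}(s)\ge1-2a/f\ge1-\delta$. A vote labeled on through a sample of this time therefore equals 1. This completes the induction.

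Since $o_d$ is on during $[t-B,t]$, the odd cells of $\mathcal A^+$ have $W\ge\theta+4$ there. They are thus high during $[t-B+D,t]$. On that interval the third term of (6), after replacement, is at least $4\theta-1$. The other terms total at least $-3\theta-2$. Hence every cell has input at least 1, and all cells are high during $[t-B+2D,t]$.

*Proof of (ii).* The three assertions are now the following.

- The odd cells outside the gates and $\mathcal C^+$, and the even cells of $\mathcal C^-$, are low.
- Every token vote labeled off equals 0.
- Every gate labeled off has a low odd cell.

Replace the values of low cells by $-1$ and all others by $1$. The third term of (6) is at most $(N+2\theta)/(40\theta)\le3/40$. As before,
$$u/\Gamma\le W\pm\theta+2\omega+\tfrac12,$$
where now $W=16$ at idle sites. The right side is at most $-1/2$ in each of the following cases.

| Cell | Reason |
|---|---|
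| odd, idle or in $\mathcal A^-$ | $W\le16$ |
| odd, in $\mathcal A^+$ | $W\le\theta-4$, as $o_d$ is off |
| either cell in $\mathcal C^-$ | $W=1-2\theta$ |
| odd, of a non-input gate forced to 0 by its labels | $W\le\theta-4$ |
| odd, of an AND input gate forced to 0 | $W\le\theta-1$ and $\omega\le0$ |
| odd, of an OR input gate forced to 0 | $W\le\theta+1$ and $\omega=-1$ |

The induction closes in the same way, using (4) with the channels exchanged.

During $[t-B,t]$ the timer is off, so the even cells of $\mathcal A^-$ have $W\le-\theta-4$ and are low after $D$ steps. The third term of (6) is then at most $1-4\theta$, while the others total at most $3\theta+2$. All cells are low after another $D$ steps. ∎

### B.6 Absorption

**Lemma 5.** *Fix $B+2\le t\le H$. The probability that $\mathcal E$ holds, all cells are high throughout $[t-B/2,t]$, and $Y(t-2)\ne z^{\star,1}$ is at most $e^{-\sqrt B}$. The same holds for low cells and $z^{\star,2}$.*

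*Proof.* Let $t_0=t-B/2$, and let $\mathcal F_s$ be the history up to time $s$. Let $\chi_s$ indicate that for all $s'\in[t_0,s]$,
$$K_1(s')\ge FY_\iota^{(1)}(s'-1)+aQ/2,\qquad X_\iota^{(1)}(s'+1)\ge1-2\delta .\tag{9}$$
This indicator is $\mathcal F_s$-measurable and nonincreasing in $s$. If $\mathcal E$ holds and all cells are high throughout $[t_0,t]$, then $\chi_{t-2}=1$ by (E1), (E2) and $a_*\le a/10$. Define
$$m(s)=\max_{v,c}\mathbb E\big[\chi_{s-1}(1-Z_v^c(s))\big].$$

Let $s\ge t_0+2$ and $I_i=Y_\iota^{(i)}(s-1)$. By (9) and $n\le1.5F$,
$$\chi_s\Pi^{(2)}(s)\le\chi_{s-1}\left[I_2\big(0.6+(1-I_1)\big)+(1-I_2)K_2(s)\Big(\frac1F+\frac{2(1-I_1)}{aQ}\Big)\right].\tag{10}$$
When $I_2=0$, a fan can engage with channel 2 only through popularity. On $\{\chi_{s-1}=1\}$, it follows that
$$\mathbb E\big[(1-I_2)K_2(s)\mid\mathcal F_{s-1}\big]\le\sum_{v\text{ not a fan}}\sum_wP_{vw}Y_w^{(2)}(s-1)+(1+n\zeta)\frac{2K_2(s-1)}{aQ}.$$
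The right side is a linear form in $Y^{(2)}(s-1)$ with deterministic nonnegative coefficients. Their sum is at most $3aQ$, because $Q\ge64f$ and $\zeta\le(64f)^{-2}$.

Insert this bound in (10) and replace $\chi_{s-1}$ by $\chi_{s-2}$. Given $\mathcal F_{s-2}$, the variable $I_1$ is independent of $Y^{(2)}(s-1)$. On $\{\chi_{s-2}=1\}$ it vanishes with conditional probability at most $2\delta$. Therefore
$$\mathbb E[\chi_s\Pi^{(2)}(s)]\le(0.6+2\delta+3a/f+12\delta)\,m(s-1)\le\tfrac34m(s-1).$$
By (1),
$$m(s+1)\le\max_v\big[(1-\beta_v)m(s)+\tfrac34\beta_vm(s-1)\big]\le(1-\zeta/4)\max\{m(s),m(s-1)\}.$$
The probability in the statement is at most $2n\,m(t-2)\le2ne^{-\zeta B/20}\le e^{-\sqrt B}$. Exchanging the channels gives the other assertion. ∎

If $\Phi$ is true, apply Lemmas 2, 4(i) and 5 with $t=2\Delta_d+B$. They give $h_1=1-O(2^{-\kappa})$. If $\Phi$ is false, apply Lemmas 3, 4(ii) and 5 with $t=H$. They give $h_1=O(2^{-\kappa})$. Since $\kappa\le n\le\mathrm{poly}(\kappa)$, Theorem 1 follows. ∎

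## C Proof of Theorem 2

Take $T=3$, $a_0=2$ and $a_1=a_2=a_*=0$. Put $f_0=32a^2/\delta$. For a small absolute constant $c_2$, let
$$R=\lfloor c_2n_\sigma\rfloor,\qquad \Lambda=\lfloor n/(2f_0R)\rfloor,\qquad \zeta=2\sigma ,$$
and make all remaining users fans. Then $f\in[f_0,4f_0]$, so $\epsilon$ is bounded below by an absolute constant. If $c_2$ is small and $n_\sigma$ is large, then $\Lambda\ge16T$ and (2) hold.

Give the reader $\alpha_v=\sigma$ and every other user $\beta_v=\sigma$. Set all $\gamma_v=0$ in case (i), and all $\gamma_v=\sigma$ in case (ii). With $H=\lceil e^{\epsilon^2R/4}\rceil$, Proposition 1 gives $\mathbb P(\mathcal E^c)=e^{-\Omega(n_\sigma)}$.

For $t\ge2$ we have $u(t)=2\xi(t)$, so high cells have input at least 1 and low cells have input at most $-1$. By induction, on $\mathcal E$ every cell keeps its initial status until time $H$. By (E1), for $0\le t\le H-1$ and $r=0,1,2$,
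$$\Big|\frac1R\sum_{k=1}^RY^{(1)}_{\ell_{3k+r-1}}(t)-\psi(t+1-r)\Big|\le\delta+\epsilon .\tag{11}$$

For (i), choose a nonconstant pattern. Then (11) excludes both monopolies up to time $H-1$.

For (ii), compare the patterns $\psi\equiv1$ and $\psi\equiv0$. By (11), the two laws at time $H-1$ are at total variation distance greater than $1/2$. One of them is therefore at distance greater than $1/4$ from the invariant distribution. ∎

## D Proof of Theorem 3

In case (i), put $\sigma=\beta_{\min}$ and $q_0=1/2$. In case (ii), put $\sigma=\gamma_{\min}$, label the channels so that $q^{(1)}\ge q^{(2)}$, and let $q_0=\min\{1/2,q^{(1)},1-q^{(2)}\}$. The constant $C$ may change from line to line and depends only on $q_0$.

(*One engaged user*) Fix a user $w_0$. In case (ii), $w_0$ engages with channel 1 after one step with probability at least $\sigma q_0$. In case (i) the same holds if we call an initially most popular channel "channel 1".

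(*All users engaged*) Start from any state with $Y_{w_0}^{(1)}=1$. For $U\subseteq\mathcal V$, let $\phi_t(U)$ be the probability that all users of $U$ engage with channel 1 at time $t$.

Let $|U|=k\ge2$. Reveal the mechanisms of the first votes of these users at time $t$, drawing an explicit neighbor for each imitation. Let $U'$ be the set of chosen neighbors and $j$ the number of users who do not imitate. By a fixed rule, enlarge $U'$ to a set $U^+$ of size $k^+=\max\{|U'|,\lfloor k/2\rfloor\}$.

If all of $U^+$ engages with channel 1 at time $t-1$, then $\Pi^{(1)}(t-1)\ge k/(6n)$. Also $k-k^+\ge j/2$. Hence
$$\phi_t(U)\ge\mathbb E\Big[\Big(\frac{q_0k}{6n}\Big)^j\phi_{t-1}(U^+)\Big]\ge\mathbb E\Big[\phi_{t-1}(U^+)\prod_{i=k^++1}^k\Big(\frac{q_0i}{6n}\Big)^2\Big].\tag{12}$$

If $k=1$ and the user imitates, let $U^+$ consist of the chosen neighbor, at no cost. If $k=1$ and the user does not imitate, let $U^+=\{w_0\}$ and stop, with a factor at least $q_0/(2n)$.

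Run this chain of sets from $\mathcal V$, and let $\tau'$ be the step at which it stops. Each step decreases the size or stops with probability at least $\sigma$, so $\mathbb E\tau'\le n/\sigma$. Thus some $t_*\le2n/\sigma$, independent of the initial state, satisfies $\mathbb P(\tau'=t_*)\ge\sigma/(4n)$. Iterating (12) and using $\phi_0(\{w_0\})=1$ and $n!\ge(n/e)^n$, we obtain
$$\phi_{t_*}(\mathcal V)\ge\frac\sigma{4n}\prod_{i=1}^n\Big(\frac{q_0i}{6n}\Big)^2\ge C^{-n}\sigma .$$

(*Monopoly*) Now generate each vote by comparing a single uniform with its conditional mean. This coupling is monotone in the initial votes and in $q^{(1)}$.

Start with everyone engaged with channel 1. Compare with the system in which everyone initially engages with both channels and, in case (ii), both qualities equal $q^{(2)}$. That system is symmetric in the channels, so monotonicity gives $\mathbb E\Pi^{(1)}(t)\ge1/2$ for all $t$. By (1), every vote has mean at least $q_0(1-(1-\sigma)^t)$. This is at least $q_0/2$ at $t=\lceil1/\sigma\rceil$.

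Harris's inequality [13] states that decreasing events of independent variables are positively correlated. Each event $\{Z_v^c(t)=1\}$ is decreasing in the uniforms. Hence $Y(t)=z^{\star,1}$ with probability at least $(q_0/2)^{2n}$.

(*Conclusion*) The three stages take a fixed time $O(n/\sigma)$ and succeed with probability at least $C^{-n}\sigma^2$. Repeated attempts prove (i).

For (ii), apply the three stages to the smallest vote configuration. When that copy reaches the largest configuration $z^{\star,1}$, all copies in the monotone coupling coincide. Repetition and the coupling inequality give $\tau_{\rm mix}\le C^n\sigma^{-3}$. ∎
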